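# Mind the Cracks: A Sharp Threshold for Disentanglement and a Four-Fifths Law for the ELBO Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

For a fixed smooth decoder, the evidence lower bound (ELBO) of a Gaussian variational autoencoder (VAE) tends, as the decoder precision $\gamma^2$ grows, to a likelihood penalized by the contrast of independent mechanism analysis (IMA). It has been conjectured that maximizing the ELBO therefore recovers the true latent factors, in particular for conformal mixings and isotropic encoders. We study this maximization when the decoder, the encoder mean and the overall encoder variance are arbitrary measurable functions. Only the ratios between the posterior variances must be uniformly smooth, which is no restriction for isotropic encoders. Such a VAE can cut its latent space into pieces and rearrange them, and we show that this costs order $\tau=\sqrt{\log\gamma}/\gamma$. An ELBO deficit of $o(\tau)$ forces subsequential convergence to a smooth, exact IMA solution, while any fixed multiple of $\tau$ permits entanglement. This proves the conformal conjecture for bounded sources in every dimension $d\ge2$, and it quantifies how much violation of the model recovery tolerates. For curved data that no such solution fits, the gap still closes. Under an explicit curvature condition, its optimal rate is $\gamma^{-4/5}$ up to logarithms, and every representation attains that rate.

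## 1 Introduction

VAEs [1] often learn coordinates that track the factors behind the data. The likelihood cannot account for this, since nonlinear models with independent latents are not identifiable [2, 3]. An explanation has therefore been sought in the gap between the likelihood and the ELBO [4, 5, 6]. Reizinger et al. [7] computed this gap for a fixed smooth decoder as $\gamma\to\infty$. It is the IMA contrast [8], which vanishes when the decoder Jacobian has orthogonal columns.

Their paper raises three questions. First, does maximizing the ELBO recover the factors? They argue informally that an infinite-capacity VAE does so whenever the IMA model is identifiable, and they conjecture it for conformal mixings and isotropic encoders [7, §6]. Second, how much may the data violate the model? They find no threshold [7, App. A.5]. Third, how large is the gap when no IMA decoder fits the data? They expect that it cannot vanish.

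Each question requires exchanging the limit $\gamma\to\infty$ with the maximization over decoders. The obstacle is that the decoder may become less regular as $\gamma$ grows. It can break the data manifold into pieces and place them anywhere in latent space, which the limiting objective does not detect. We show that the ELBO behaves like the energy of a brittle solid, with a volume cost for strain and a surface cost for cracks.

Our **contributions** are the following.

- We prove that an ELBO deficit of $o(\sqrt{\log\gamma}/\gamma)$ forces a smooth IMA solution in the limit, although the decoder is only assumed measurable (§3.1).
- We deduce the conformal conjecture for bounded sources, reduce recovery for general IMA mixings to identifiability among smooth maps, and show that the threshold is sharp (§3.2).
- We determine the exponent $4/5$ of the optimal deficit for curved data, and we bound the tolerable violation of the model (§3.3).

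## 2 Background

**Variational autoencoders.** We use a prior $p_0$ on $\mathbb R^d$, an encoder $q(z|x)=\mathcal N(\mu(x),\operatorname{diag}\sigma_k(x)^2)$ and a decoder $\mathcal N(f(z),\gamma^{-2}I_D)$, where $D\ge d\ge2$. The objective is
$$\mathrm{ELBO}(x)=\mathbb E_{q(z|x)}\log\mathcal N(x;f(z),\gamma^{-2}I_D)-\mathrm{KL}[q(z|x)\,\|\,p_0].$$
For $\beta$-VAEs, replace $\gamma$ by $\gamma/\sqrt\beta$ [7, App. A.3]. Throughout,
$$\varepsilon=1/\gamma,\qquad \tau=\varepsilon\sqrt{\log\gamma}.$$

**The ELBO deficit.** Let the data have density $p$ on a $d$-dimensional manifold $X\subset\mathbb R^D$. We define
$$\Delta=\mathbb E\log p(x)+(D-d)\log\frac{\gamma}{\sqrt{2\pi}}-\mathbb E\,\mathrm{ELBO}(x).$$
Maximizing the ELBO is the same as minimizing $\Delta$. For $D=d$, the deficit is the KL divergence from the data to the model plus the mean variational gap.

**IMA and identifiability.** Let $x=f^*(s)$, where the sources $s$ have density $\rho$ on $\mathcal C=[0,1]^d$. With $J=Df^*(s)$, the IMA contrast and its conformal analogue are
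$$C_{\rm IMA}(f^*)=\mathbb E\Big[\sum_k\log|\partial_kf^*|-\tfrac12\log\det J^\top J\Big],\qquad C_{\rm conf}(f^*)=\mathbb E\Big[\tfrac d2\log\tfrac{\|J\|_F^2}{d}-\tfrac12\log\det J^\top J\Big].$$
They vanish exactly when $J^\top J$ is everywhere diagonal, respectively scalar.

An *IMA solution* is a smooth embedding $\hat f:(0,1)^d\to X$ that has orthogonal Jacobian columns and pushes $\rho$ to the data distribution. Let $\mathcal S$ be the finite set of $\rho$-preserving maps that permute the coordinates and apply a monotone map to each. We call $f^*$ *identifiable* if $\hat f^{-1}\circ f^*\in\mathcal S$ for every IMA solution $\hat f$ (cf. [9]).

## 3 Theory

**Assumption 1.**

(i) *Data.* The map $f^*$ is a smooth embedding of a neighborhood of $\mathcal C$ into $\mathbb R^D$, and $X=f^*(\mathcal C)$. The density $\rho$ is smooth, positive and factorized on $\mathcal C$.

(ii) *Prior.* We use one of two priors, each with a domain $Z$ and a coordinatewise map $\Lambda:\mathbb R^d\to\mathcal C$.

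- **(G)** $p_0$ is standard Gaussian, $Z=\mathbb R^d$, and $\Lambda$ is the normal distribution function. The sources are parametrized so that $\rho\equiv1$.
- **(M)** $p_0(z)\propto\rho(\Lambda z)\exp(-\gamma\|z-\Lambda z\|_1)$, where $\Lambda$ is the projection onto $\mathcal C$, and $Z=(0,1)^d$. This is the source density, with thin tails that keep the KL term finite.

(iii) *Networks.* The maps $f$, $\mu$ and $w>0$ are arbitrary measurable functions, and
$$\sigma_k(x)=\varepsilon\,w(x)\,a_k(x,\mu(x)),\qquad \textstyle\prod_ka_k=1.$$
The *ratios* $a:\mathbb R^D\times\mathbb R^d\to(0,\infty)^d$ range over a class $\mathcal A$. The function $\log a$ and each of its derivatives are bounded on compact sets, uniformly over $\mathcal A$.

Isotropic encoders correspond to $\mathcal A=\{1\}$. Part (i) contains no IMA assumption: by the Darmois construction, it covers every smooth positive density on $X$. We also allow the data at precision $\gamma_n\to\infty$ to come from mixings $f_n^*$ that converge smoothly to $f^*$ near $\mathcal C$.

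**Definition 1.** A sequence of VAEs *recovers the sources* if $\min_{\Gamma\in\mathcal S}\mathbb E|\Lambda\mu_n(x)-\Gamma(s)|\to0$.

### 3.1 A small deficit forces a smooth IMA solution

We say that $\mathcal A$ *contains the ratios of $f^*$* if some $a\in\mathcal A$ satisfies
$$a_k(f^*(s),z)\ \propto\ \frac1{|\partial_kf^*(s)|\,\Lambda'(z_k)}\tag{1}$$
whenever $z\in Z$ and $\Lambda z=s$. Here $\propto$ means equality up to a factor independent of $k$.

**Proposition 1 (Deficit of the true decoder).** *For large $\gamma$, every VAE has $\Delta\ge-C\varepsilon$. If $\mathcal A$ contains the ratios of $f^*$, some VAE has $\Delta\le C_{\rm IMA}(f^*)+C\varepsilon$. Under (M), some isotropic VAE has $\Delta\le C_{\rm conf}(f^*)+C\varepsilon$.*

**Theorem 1 (Rigidity).** *Under Assumption 1, let $\Delta_n=o(\tau_n)$. Along a subsequence, there is an IMA solution $\hat f$ for the limiting data such that*
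$$\Lambda\mu_n(f_n^*(s))\to\hat f^{-1}(f^*(s))\quad\text{in probability.}$$
*Along this subsequence the ratios converge to some $a$, and $F=\hat f\circ\Lambda$ satisfies $|\partial_kF(z)|\propto1/a_k(F(z),z)$ on $Z$.*

All proofs are in the appendices. We first explain where the scale $\tau$ comes from.

**Gaussian tails make cracks expensive.** A typical posterior has width $\varepsilon$. If the decoder jumps by order one across a surface, a sample on the wrong side costs $\gamma^2$. A posterior of typical width must therefore stay about $\sqrt{\log\gamma}$ standard deviations from the surface. A layer of thickness $\tau$ is then used inefficiently. The boundary of the data support costs only $O(\varepsilon)$, because nothing lies on its other side. The factor $\sqrt{\log\gamma}$ separates the true decoder from cracked ones, and it is what lets Proposition 1 and Theorem 1 be combined.

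### 3.2 Recovering the true latent factors

**Theorem 2 (Recovery).** *Under Assumption 1, VAEs with $\Delta_n=o(\tau_n)$ recover the sources in each of the following cases.*

(a) *The prior is (M), the encoders are isotropic, and $f^*$ is conformal.*

(b) *The prior is (G), $d\ge3$, and $f^*$ is conformal after a coordinatewise reparametrization of the sources. Every member of $\mathcal A$ has the form $a_k\propto\beta_k(z_k)$.*

(c) *The mixing $f^*$ is identifiable.*

*In case (a), if $C_{\rm conf}(f_n^*)=o(\tau_n)$, this applies to every sequence whose ELBO is within $o(\tau_n)$ of the supremum. The same holds in cases (b) and (c) if $C_{\rm IMA}(f_n^*)=o(\tau_n)$ and $\mathcal A$ contains the ratios of each $f_n^*$.*

Case (a) with $f_n^*=f^*$ is the conjecture of [7] for bounded sources. It places no restriction on any network, and it covers the Möbius mixings of uniform sources used in their experiments. Case (b) uses the standard prior, so the source densities need not be known. Case (c) makes their informal argument rigorous.

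**Theorem 3 (The threshold is sharp).** *Let $\rho\equiv1$ and $C_{\rm IMA}(f^*)=0$. Suppose that some $a\in\mathcal A$ satisfies (1) for all $s\in\mathcal C$ and $z\in Z$, as happens in case (a).*

(i) *For every $t>0$, there are VAEs with $\Delta\le t\tau$ for all large $\gamma$ that do not recover the sources.*

(ii) *Let $t_\gamma\to\infty$, and let $T:\mathcal C\to\mathcal C$ be any measure-preserving map. There are VAEs with $\Delta\le t_\gamma\tau$ for all large $\gamma$ and $\Lambda\mu(x)\to T(s)$ in probability.*

### 3.3 The gap when the data violate the model

Equip $X$ with the metric $g_1=p^{2/d}g_X$, where $g_X$ is induced by $\mathbb R^D$. The volume of $g_1$ is the data distribution. Let $\bar p_0$ be the limit of the prior on $Z$, so that $\bar p_0=p_0$ under (G) and $\bar p_0=\rho$ under (M). Put
$$G_a(x,z)=\bar p_0(z)^{2/d}\operatorname{diag}\big(a_k(x,z)^{-2}\big).$$
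If $a$ depends only on the code $z$, then $G_a$ is a metric on $Z$. For a class of such ratios, let $\mathcal R$ be the closure of the set of curvature tensors of these metrics, taken at all points and in all orthonormal frames.

**Theorem 4 (Four-fifths law).** *Fix the data, and let Assumption 1 hold.*

(i) *Let $\rho\equiv1$, and let $\mathcal A$ contain the ratios $a_k\propto1/\Lambda'(z_k)$. For every measure-preserving $T:\mathcal C\to\mathcal C$, there are VAEs with $\Lambda\mu(x)\to T(s)$ in probability and*
$$\Delta\le C\gamma^{-4/5}(\log\gamma)^{6/5}.$$

(ii) *Let the members of $\mathcal A$ depend only on $z$. Suppose that at one interior point of $X$, the curvature tensor of $g_1$ is not in $\mathcal R$. Then there is $c>0$ such that, for large $\gamma$, every VAE has*
$$\Delta\ge c\,\gamma^{-4/5}.$$

The optimal deficit is therefore $\gamma^{-4/5+o(1)}$ in two broad situations.

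- **Isotropic encoders and the uniform prior (M).** Here $\mathcal R=\{0\}$. The law holds for all $D\ge d\ge2$ and for every data distribution whose metric $g_1$ is not flat.
- **Diagonal encoders and $d\ge6$.** Take a class $\mathcal A$ as in both (i) and (ii). A diagonal metric has $R_{ijkl}=0$ in its coordinate frame whenever $i,j,k,l$ are distinct (cf. [19]). These are $2\binom d4$ linear conditions, while a frame has only $\binom d2$ parameters. For $d\ge6$, $\mathcal R$ thus lies in a closed null set of curvature tensors that does not depend on $\mathcal A$. The law holds as soon as the curvature avoids this set at one point.

Part (i) applies in particular to the standard VAE, with a Gaussian prior and unrestricted diagonal covariance. Its construction also shows at what size a violation of the model starts to reward entanglement.

**Corollary 1 (Tolerable violation).** *Use isotropic encoders and the prior (M) with $\rho\equiv1$. Let $f^*$ be conformal near $\mathcal C$. Let $f_n^*=f^*+\nu_nv$, with $v$ smooth, $\nu_n\to0$ and $V_n:=C_{\rm conf}(f_n^*)\asymp\nu_n^2$.*

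- *If $V_n=o(\tau_n)$, all VAEs within $o(\tau_n)$ of the optimal ELBO recover the sources.*
- *If $V_n/(\tau_n\log\gamma_n)\to\infty$, then for every measure-preserving $T$ there are VAEs with $\Lambda\mu_n(x)\to T(s)$ and $\Delta_n=o(V_n)$.*

In the second regime, arbitrarily entangled VAEs beat the regularized likelihood of the true mixing. For a given small violation, increasing $\gamma$ moves the model from the first regime toward the second.

## 4 Limitations

**Variance ratios.** For diagonal encoders, Theorems 1 and 2 need uniformly smooth ratios. Theorem 4(ii) also needs them to depend only on the code. We do not determine the threshold or the optimal exponent for arbitrary ratios.

**Identifiability.** Cases (a) and (b) of Theorem 2 are unconditional. Case (c) assumes identifiability among smooth IMA solutions, which Buchholz et al. [9] conjecture for typical mixings. We do not prove that conjecture.

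**Regime.** The results concern the population ELBO, noiseless data with bounded sources, and a latent dimension equal to the intrinsic one. They say nothing about training dynamics. The two bounds in Theorem 4 differ by a logarithmic factor, as do the two regimes in Corollary 1.

## 5 Discussion

**Related work on VAEs.** The analyses in [4, 5, 6, 7, 12] treat linear models, fixed smooth decoders or stationarity conditions. Here the smoothness of the limiting decoder is a conclusion. Dai and Wipf [13] close the gap using full-covariance encoders. Theorem 4 shows that much smaller families also close it, and gives the rate. This is consistent with the theorem of [7], because our decoders change with $\gamma$. For finitely many prototypes, Kalinin [14] finds latent walls and class separations that grow like the square root of a logarithm. The factor $\sqrt{\log\gamma}$ in $\tau$ has the same origin.

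**Related work on identifiability.** Buchholz et al. [9] prove identifiability for conformal maps and local identifiability for IMA. Simon et al. [10] treat analytic orthogonal maps under an additional condition on their relative frames. Buchholz and Schölkopf [11] use elastic rigidity to obtain robustness for near-isometries. These works compare diffeomorphisms that fit the data exactly. Theorem 1 supplies the step from the ELBO to such comparisons.

**Origins of the techniques.** Lemma 4 is a quantitative, local relative of the fact that an exactly tight exponential-family VAE is a generalized linear model [15]. The compactness argument is modeled on rigidity in fracture mechanics [16]. The two-ball argument comes from Lipschitz–volume rigidity [17], and the use of Liouville's theorem follows [9]. The competition between curvature strain and edge energy is familiar from crystals on curved surfaces [18]. Approximation by permutations of cubes goes back to Halmos [20].

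**Conclusion.** The gap between ELBO and likelihood does select the true factors, but the IMA contrast is only part of the mechanism. The contrast constrains the decoder locally. A surface cost of order $\sqrt{\log\gamma}/\gamma$ holds the local pieces together, and its size sets both the required optimization accuracy and the guaranteed tolerance to model error.

## References

1. D. Kingma, M. Welling. Auto-encoding variational Bayes. ICLR, 2014.
2. A. Hyvärinen, P. Pajunen. Nonlinear independent component analysis: existence and uniqueness results. *Neural Networks* 12, 1999.
3. F. Locatello et al. Challenging common assumptions in the unsupervised learning of disentangled representations. ICML, 2019.
4. M. Rolínek, D. Zietlow, G. Martius. Variational autoencoders pursue PCA directions (by accident). CVPR, 2019.
5. J. Lucas, G. Tucker, R. Grosse, M. Norouzi. Don't blame the ELBO! NeurIPS, 2019.
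6. A. Kumar, B. Poole. On implicit regularization in β-VAEs. ICML, 2020.
7. P. Reizinger et al. Embrace the gap: VAEs perform independent mechanism analysis. arXiv:2206.02416.
8. L. Gresele et al. Independent mechanism analysis, a new concept? NeurIPS, 2021.
9. S. Buchholz, M. Besserve, B. Schölkopf. Function classes for identifiable nonlinear independent component analysis. arXiv:2208.06406.
10. M. C. Simon, P. Frossard, C. De Vleeschouwer. Unsupervised disentanglement without compromises. arXiv:2606.21385.
11. S. Buchholz, B. Schölkopf. Robustness of nonlinear representation learning. ICML, 2024.
12. C. Allen. Disentanglement as identifiable pushforward factorisation. arXiv:2410.22559.
13. B. Dai, D. Wipf. Diagnosing and enhancing VAE models. ICLR, 2019.
14. S. V. Kalinin. The structure of variational autoencoder latent spaces and its consequences for representation and optimization. arXiv:2611.19972.
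15. A. Shekhovtsov, D. Schlesinger, B. Flach. VAE approximation error: ELBO and exponential families. ICLR, 2022.
16. A. Chambolle, A. Giacomini, M. Ponsiglione. Piecewise rigidity. *J. Funct. Anal.* 244, 2007.
17. D. Burago, S. Ivanov. Boundary rigidity and filling volume minimality of metrics close to a flat one. *Ann. of Math.* 171, 2010.
18. G. Meng, J. Paulose, D. Nelson, V. Manoharan. Elastic instability of a crystal growing on a curved surface. *Science* 343, 2014.
19. D. DeTurck, D. Yang. Existence of elastic deformations with prescribed principal strains and triply orthogonal systems. *Duke Math. J.* 51, 1984.
20. P. Halmos. Approximation theories for measure preserving transformations. *Trans. AMS* 55, 1944.
21. M. Taylor. Existence and regularity of isometries. *Trans. AMS* 358, 2006.
22. D. Burago, Yu. Burago, S. Ivanov. *A Course in Metric Geometry.* AMS, 2001.

---

# Appendix

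## A Complementary notes

Throughout, $\gamma$ is large. Constants $c,C>0$ may depend on $f^*$, $\rho$, $\mathcal A$ and on sets and parameters fixed in a statement. They do not depend on $\gamma$ or on the VAE, and they are uniform along $f_n^*\to f^*$.

Let $N\supset X$ be the image under $f^*$ of a slightly larger open cube. Extend $\rho$ smoothly and positively to that cube, by the constant $1$ if $\rho\equiv1$. This extends $p$ and $g_1$ to $N$.

### A.1 Decomposition of the deficit

For $y\in\mathbb R^D$, define
$$k(x,y)=(2\pi\varepsilon^2)^{-d/2}e^{-|x-y|^2/2\varepsilon^2},\qquad m(y)=\int_Xk(x,y)\,dx,\qquad t(y)=\operatorname{dist}(y,N).$$

**Lemma 1.** *There are $C_*$ and $C_0$ such that, for all $y$,*
$$m(y)\le e^{-t(y)^2/2\varepsilon^2}+C_*\varepsilon,\qquad\int_{X\setminus B(y,C_0\varepsilon)}k(x,y)\,dx\le\tfrac14.$$

*Proof.* We have $\operatorname{vol}(X\cap B(y,r))\le Cr^d$. This gives the second claim, and it shows that $X\setminus B(y,\sqrt\varepsilon)$ contributes $O(\varepsilon)$ to $m(y)$.

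If $X$ meets $B(y,\sqrt\varepsilon)$, write this part of $X$ as a graph over the tangent space at the point of $N$ nearest to $y$. In the tangent coordinate $v$, the volume element is at most $1+C\varepsilon$, and $|x-y|^2\ge t^2+(1-Ct)|v|^2$. The contribution is at most $(1+C\varepsilon)(1+Ct)e^{-t^2/2\varepsilon^2}$. Finally, $te^{-t^2/2\varepsilon^2}\le\varepsilon$. ∎

On $X\times\mathbb R^d$, put
$$Q=p(x)q(z|x),\qquad P=p_0(z)k(x,f(z)),\qquad L=\log(Q/P),\qquad\psi=QL-Q+P.$$
Then $\Delta=\iint QL$, and
$$\psi\ge(\sqrt Q-\sqrt P)^2\ge c\max(P,Q)\min(1,L^2).\tag{2}$$
In particular, $Q\le2P+2\psi$ and $P\le2Q+2\psi$.

Let $\bar m(z)=1+C_*\varepsilon-m(f(z))$. By Lemma 1, $\bar m(z)\ge c\min(1,t(f(z))^2/\varepsilon^2)$. Moreover,
$$\Delta+C_*\varepsilon=\iint\psi+\int p_0\bar m.\tag{3}$$
Both terms on the right are nonnegative. We set $\delta=\Delta+(C_*+1)\varepsilon\ge\varepsilon$.

Define the local errors
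$$h(x)^2=\frac1{p(x)}\int\psi\,dz+\mathbb E_{q(z|x)}\min\Big(1,\frac{t(f(z))^2}{\varepsilon^2}\Big)+\varepsilon+\mathbf 1\{\operatorname{dist}(x,\partial X)\le3\varepsilon\},$$
$$H(x)^2=h(x)^2+\varepsilon^{-d}\int_{X\cap B(x,2\varepsilon)}h^2.$$
By (2) and (3),
$$\mathbb E\,H(x)^2\le C\delta.\tag{4}$$
If $\delta\to0$, then $\|Q-P\|_1\to0$ and $\int p_0|m\circ f-1|\to0$. Hence the aggregate posterior $\bar q=\int Q\,dx$ satisfies
$$\|\bar q-\bar p_0\|_1\to0.\tag{5}$$

### A.2 Typical posteriors and coverage of the latent space

Write $\mathrm{Rec}(x)=\mathbb E_{q(z|x)}|x-f(z)|^2$. Call $x$ *tame* if $|\mu(x)|\le C$, $w(x)\asymp1$, all $\sigma_k(x)\asymp\varepsilon$, and $\mathrm{Rec}(x)\le C\varepsilon^2$.

**Lemma 2.** *Suppose that $h(x)\le1$ and $q(z|x)\ge c\varepsilon^{-d}$ for some $z$. Then $x$ is tame and $|z-\mu(x)|\le C\varepsilon$, with constants depending on $c$.*

*Proof.* Since $q\le(\varepsilon w)^{-d}$, we have $w\le C$. Also $\mathbb E_qL\le1+h^2\le2$, and
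$$\mathbb E_qL=\log p(x)-\tfrac d2-d\log w+\frac{\mathrm{Rec}(x)}{2\varepsilon^2}+\mathbb E_q[-\log p_0].$$
Both priors satisfy $-\log p_0(z)\ge|z|-C$. So $w\ge c'$, $|\mu|\le C$ and $\mathrm{Rec}\le C\varepsilon^2$. Assumption 1(iii) now gives $\sigma_k\asymp\varepsilon$. The lower bound on $q(z|x)$ then gives $|z-\mu|\le C\varepsilon$. ∎

**Lemma 3.** *For each compact $K\subset Z$ there is $c_K>0$ with the following property. Given a measurable $\alpha:X\to[0,1]$, set*
$$\hat\alpha(z)=\inf\big(\{1\}\cup\{\alpha(x):q(z|x)>c_K\varepsilon^{-d}\}\big).$$
*Then $\int_K\hat\alpha\le C(\mathbb E\alpha+\delta)$.*

*Proof.* The function $\hat\alpha$ is upper semicontinuous, hence measurable. For $z\in K$, let
$$X_z=\{x\in X\cap B(f(z),C_0\varepsilon):Q(x,z)\ge P(x,z)/2\}.$$
For a suitable $c_K$, every $x\in X_z$ has $q(z|x)>c_K\varepsilon^{-d}$, so $\hat\alpha(z)\le\alpha(x)$. Where $Q<P/2$, (2) gives $P\le C\psi$. With Lemma 1,
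$$\tfrac34p_0(z)\le\int_{X_z}P\,dx+p_0(z)\bar m(z)+C\int\psi\,dx.$$
Multiply by $\hat\alpha(z)\le1$. The first term on the right becomes at most $2\int\alpha Q\,dx$. Integrate over $K$ and use (3). ∎

### A.3 Local self-consistency without smoothness

**Lemma 4.** *Fix a compact $K\subset Z$. There are $c_1\in(0,1)$ and $B_1$ such that the following holds whenever $H(x)\le c_1$ and $q(K|x)\ge\frac12$.*

(i) *The point $x$ is tame, and $\operatorname{dist}(\mu(x),K)\le B_1\varepsilon$. Every $x'\in X\cap B(x,2\varepsilon)$ with $h(x')\le c_1$ is tame, and $|\mu(x')-\mu(x)|\le B_1\varepsilon$.*

(ii) *Given $B\ge1$ and $\eta>0$, there are $c_2\le c_1$ and $C_2$ with the following property. If $H(x)\le c_2$, there is a linear map $J_x:\mathbb R^d\to T_xN$ with*
$$\big|p(x)^{2/d}J_x^\top J_x-G_a(x,\mu(x))\big|\le C_2H(x).$$
*The affine map $\Theta_x(z)=x+J_x(z-\mu(x))$ satisfies $|f-\Theta_x|\le C_2\varepsilon H(x)$ on $B(\mu(x),B\varepsilon)$, outside a set of volume $\eta\varepsilon^d$.*

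*Proof.* Write $H=H(x)$, and note that $\varepsilon\le H^2$. Put $y=(f(z)-x)/\varepsilon$. For $x'=x+\varepsilon v\in X$,
$$P(x',z)=P(x,z)\exp(v\cdot y-|v|^2/2).\tag{6}$$
Let $e_1,\dots,e_d$ be an orthonormal basis of $T_xN$, and set $e_{-j}=-e_j$. Since $H<1$, the point $x$ is more than $3\varepsilon$ from $\partial X$. By the definition of $H$, we can choose $x_j=x+\varepsilon v_j\in X$ with $|v_j-e_j|\le1/(4d)$ and $h(x_j)\le CH$.

*Part (i).* Let $\Omega_0=\{z:|L(x,z)|\le1,\ t(f(z))\le\varepsilon\}$. By (2), $q(\Omega_0|x)\ge1-CH^2$. On $\Omega_0$ we have $q(z|x)\le CP(x,z)$. Since $\int P(x_j,z)\,dz\le C$, (6) gives
$$\mathbb E_{q(z|x)}[\mathbf 1_{\Omega_0}e^{v_j\cdot y}]\le C.$$
The set $\Omega_0\cap\{|y|>\varepsilon^{-1/4}\}$ has probability at most $C\varepsilon^{-d}\exp(-\varepsilon^{-1/2}/2)$. On $\Omega_0$, the component of $y$ normal to $T_xN$ satisfies
$$|y^\perp|\le t(f(z))/\varepsilon+C\varepsilon(1+|y|)^2.\tag{7}$$
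So $\max_jv_j\cdot y\ge c|y|-C$ on $\Omega_0\cap\{|y|\le\varepsilon^{-1/4}\}$. Hence $\Omega_1=\Omega_0\cap\{|y|\le C_3\}$ has probability at least $0.9$ for a suitable $C_3$.

On $\Omega_1$ we have $q(z|x)\le CP(x',z)$ by (6). By (2), the part of $\Omega_1$ where $|L(x',z)|>1$ has $q(\cdot|x)$-probability at most $Ch(x')^2$. For small $c_1$ there is therefore a point $z\in K\cap\Omega_1$ with $|L(x',z)|\le1$. There, both $q(z|x)$ and $q(z|x')$ are at least $c\varepsilon^{-d}$. Lemma 2 gives (i).

*Part (ii).* We may assume that $\eta$ is less than half the volume of the unit ball. For small $c_2$, part (i) applies to each $x_j$. Use $\mathrm{Rec}(x)\le C\varepsilon^2$, (2) and Chebyshev's inequality. After removing volume $\eta\varepsilon^d$ from $B(\mu(x),B\varepsilon)$, we obtain a set $E$ on which
$$|y|\le C,\qquad t(f(z))\le C\varepsilon H,\qquad|L(x_j,z)|\le CH\quad(0\le j\le d).$$
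Here $x_0=x$ and $v_0=0$.

Write $z=\mu(x)+\operatorname{diag}(\sigma(x))\xi$. On $E$ we have $\log p_0(z)=\log\bar p_0(\mu(x))+O(\varepsilon)$. The ratios at $x_j$ and at $x$ differ by $O(\varepsilon)$. So the bounds on $L$ read
$$|y-v_j|^2=\lambda_j|\xi-m_j|^2+2\omega_j+O(H).\tag{8}$$
The quantities
$$\lambda_j=\frac{w(x)^2}{w(x_j)^2},\qquad m_j=\operatorname{diag}(\sigma(x))^{-1}(\mu(x_j)-\mu(x)),\qquad\omega_j=\log\frac{w(x_j)^d\,\bar p_0(\mu(x))}{p(x_j)}$$
are bounded by (i).

By (7), $y^\perp=O(H)$ on $E$. Subtract equation $0$ of (8) from equations $1,\dots,d$ and solve for $y$. This gives
$$y=b|\xi|^2+A\xi+b_0+O(H)\quad\text{on }E,$$
with bounded $b,b_0\in T_xN$ and a bounded linear map $A:\mathbb R^d\to T_xN$. Substituting into equation $0$, the quartic polynomial
$$\big|b|\xi|^2+A\xi+b_0\big|^2-|\xi|^2-2\omega_0$$
is $O(H)$ on a subset of a fixed ball whose measure is bounded below. By fact (F1) of Appendix C, its coefficients are $O(H)$. In order of decreasing degree,
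$$|b|^2,\quad A^\top b,\quad A^\top A+2(b\cdot b_0)I-I,\quad A^\top b_0,\quad|b_0|^2-2\omega_0$$
are all $O(H)$. The first and third give $A^\top A=I+O(\sqrt H)$, so $A$ has a bounded inverse on $T_xN$. The second and fourth then give $b,b_0=O(H)$. Consequently $A^\top A=I+O(H)$ and $\omega_0=O(H)$. Take $J_x=\varepsilon A\operatorname{diag}(\sigma(x))^{-1}$. ∎

## B Main theoretical results

### B.1 Proof of Proposition 1

The lower bound follows from (3). For the upper bounds, let $n_k=|\partial_kf^*(s)|$ in the diagonal case and $n_k=\|J\|_F/\sqrt d$ in the isotropic case. In both cases $\sum_k|\partial_kf^*|^2/n_k^2=d$.

Use the decoder $f^*\circ\Lambda$ and the encoder of Lemma 5 (Appendix C), with
$$u=s,\qquad\varsigma_k=\theta\varepsilon/n_k,\qquad\theta=\min(1,\operatorname{dist}(u,\partial\mathcal C)/\varepsilon).$$
Since $p/\rho=\det(J^\top J)^{-1/2}$, (15) gives
$$\mathbb E_qL\le\sum_k\log n_k-\tfrac12\log\det J^\top J+d\log(1/\theta)+C(b^2+\varepsilon).\tag{9}$$
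Here $b\le C\min(1,\varepsilon/\operatorname{dist}(u,\partial\mathcal C))$. Both $\log(1/\theta)$ and $b^2$ have expectation $O(\varepsilon)$. ∎

### B.2 Proof of Theorem 1

We drop the index $n$. Projecting $f$ onto a ball that contains all the data leaves the encoder unchanged and does not increase $\Delta$. So we may assume that $f$ is uniformly bounded. We have $\delta=o(\tau)$. Pass to a subsequence along which the ratios converge smoothly on compact sets.

**Step 1: the limit has no cracks.** Let $f_\varepsilon$ be the convolution of $f$ with a smooth radial mollifier at scale $\varepsilon$, supported in $B(0,\varepsilon)$. Fix a closed cube $K\subset Z$ and define the open set
$$\mathcal G=\{z:\ q(z|x)>c_K\varepsilon^{-d}\text{ for some }x\text{ with }h(x)\le1\}.$$
Lemma 3 with $\alpha=\mathbf 1\{h>1\}$ and (4) give $|K\setminus\mathcal G|\le C\delta$.

For a tame $x$, the bound on $\mathrm{Rec}(x)$ and the Gaussian form of $q$ give, for every $z$,
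$$\varepsilon^{-d}\int_{B(z,\varepsilon)}|f-x|^2\le C\varepsilon^2\exp\big(C|z-\mu(x)|^2/\varepsilon^2\big).\tag{10}$$
Together with Lemma 2, this yields
$$|Df_\varepsilon(z)|\le C\exp\big(C_4\operatorname{dist}(z,\mathcal G)^2/\varepsilon^2\big).$$
Set $r=\tau/\sqrt{2C_4}$. Within distance $r$ of $\mathcal G$ we then have $|Df_\varepsilon|\le C\varepsilon^{-1/2}$.

Let $V=(1-\operatorname{dist}(\cdot,\mathcal G)/r)_+\,f_\varepsilon$. On $\mathcal G$, $V=f_\varepsilon$ and $|DV|\le C$. On the rest of $K$,
$$\int_{K\setminus\mathcal G}|DV|\le C\delta\,(\varepsilon^{-1/2}+r^{-1})\to0.$$
This is where $\delta=o(\tau)$ is used.

So $V$ is bounded in $W^{1,1}(K)$, and a subsequence converges in $L^1(K)$ to a map $F$. Its derivative is the weak-* limit of the bounded sequence $\mathbf 1_{\mathcal G}Df_\varepsilon$, so $F$ is Lipschitz on $K$. Exhausting $Z$ by cubes, we obtain a locally Lipschitz $F$ on $Z$ with $f_\varepsilon\to F$ locally in measure.

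**Step 2: the limit preserves measure and does not stretch.** Draw $(x,z)\sim Q$. By (4), $H(x)\to0$ in probability. The probability that $q(K|x)<\frac12$ is at most $2\int_{K^c}\bar q$, which is small for large $K$ by (5). When Lemma 4(i) applies, $|z-\mu(x)|\le(B-1)\varepsilon$ with probability close to one for large $B$. On this event, Lemma 4(ii), (10) and Cauchy–Schwarz give
$$|f_\varepsilon(z)-x|\le C_B\varepsilon,\qquad|Df_\varepsilon(z)-J_x|\le CC_2H(x)+C_B\sqrt\eta,$$
where $C_B$ does not depend on $\eta$. Let $n\to\infty$, then $\eta\to0$, then $B\to\infty$, and finally $K\uparrow Z$. We obtain, in probability,
$$z-\mu(x)\to0,\qquad x-F(z)\to0,\qquad p(x)^{2/d}Df_\varepsilon(z)^\top Df_\varepsilon(z)-G_a(x,z)\to0.\tag{11}$$
By (5) and (11), $F$ maps $Z$ into the limiting $X$ and pushes $\bar p_0$ to the limiting data distribution.

Define the continuous metric $g_0(z)=G_a(F(z),z)$, whose volume is $\bar p_0\,dz$. For each vector $v$, (11) shows that $p(F)^{1/d}|Df_\varepsilon\,v|\to|v|_{g_0}$ locally in measure. Weak lower semicontinuity gives $|DF\,v|_{g_1}\le|v|_{g_0}$ almost everywhere. Thus $F:(Z,g_0)\to(N,g_1)$ is $1$-Lipschitz, and for Borel $E\subset N$,
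$$\operatorname{vol}_0(F^{-1}E)=\operatorname{vol}_1(E\cap X).$$

**Step 3: the limit is a smooth embedding.** Fix $\vartheta>0$ with $(1+\vartheta)^d<2$. In both metrics, the volume of a small ball is asymptotically Euclidean, locally uniformly.

Let $z\ne z'$, and let $r\le d_0(z,z')/2$ be small. Suppose that $d_1(Fz,Fz')\le\vartheta r$. Then two disjoint balls of radius $r$ map into one ball of radius $(1+\vartheta)r$, which contradicts the volume identity. Hence $F$ is injective and locally bi-Lipschitz. By invariance of domain, it is a homeomorphism onto an open subset of $N$.

The area formula now shows that the Jacobian determinant of $F$ with respect to $g_0$ and $g_1$ has modulus one almost everywhere. All singular values are at most one, so $F^*g_1=g_0$ almost everywhere. Both $F$ and $F^{-1}$ are therefore locally $1$-Lipschitz, and $F$ locally preserves distances.

If $F$ is locally $C^\alpha$ for a noninteger $\alpha>0$, so is $g_0$, and (F2) makes $F$ locally $C^{\alpha+1}$. By induction, $F$ is smooth. The matrix $DF^\top DF=p(F)^{-2/d}g_0$ is diagonal with the stated ratios. So $\hat f=F\circ\Lambda^{-1}$ is an IMA solution.

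Finally, $f^*(s)$ lies almost surely in the open set $F(Z)$, where $F^{-1}$ is continuous. So (11) gives $\mu(x)\to F^{-1}(f^*(s))$ in probability. ∎

### B.3 Proof of Theorem 2

The final assertions follow from Proposition 1, because $\varepsilon=o(\tau)$. For the rest, it suffices to show that $\hat f^{-1}\circ f^*\in\mathcal S$ for every limit given by Theorem 1. In case (c) this is the hypothesis.

**Cases (a) and (b) with $d\ge3$.** In case (b), the limiting ratios still have the form $a_k\propto\beta_k(z_k)$. In the coordinates $\int dz_k/\beta_k(z_k)$, the map $F$ is conformal on a product $Y$ of open intervals. In case (a), the same holds with $Y=Z$.

Let $\mathcal B$ be the closed box of reparametrized sources on which the true mixing is conformal. Composing $F$ with the inverse of that mixing gives a conformal embedding $\phi:Y\to\mathcal B$ with dense image. By (F3), $\phi$ is a Möbius map. It therefore maps the closure of $Y$ in $\mathbb R^d\cup\{\infty\}$ onto $\mathcal B$.

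The boundary of $\mathcal B$ cannot be covered by fewer than $2d$ spheres or hyperplanes. So $Y$ has $2d$ facets and is bounded. As a diffeomorphism between closed boxes, $\phi$ maps edges to edges. Since these images are straight, $\phi^{-1}(\infty)$ lies on the extended line of every edge of $Y$. Two distinct parallel lines meet only at $\infty$, so $\phi(\infty)=\infty$. Thus $\phi$ is a similarity that maps coordinate directions to coordinate directions, as required.

**Case (a) with $d=2$.** The map $\phi=(f^*)^{-1}\circ\hat f$ is conformal, injective and $\rho$-preserving. It therefore preserves the metric $\rho\,|ds|^2$. It extends to a $1$-Lipschitz self-map of the closed square with the induced length metric. This extension is onto, since the image of $\phi$ is dense. By (F4), it is an isometry.

The vertices are the only points where small balls have a quarter of their Euclidean area, so $\phi$ permutes them. After composing with a symmetry of the square, $\phi$ fixes all four. It is then a holomorphic automorphism of a Jordan domain with at least three fixed boundary points, hence the identity. ∎

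### B.4 Proof of Theorem 3

First let $T$ permute the dyadic cubes of one generation by translations. Let $W$ be a finite union of faces that contains the boundaries of all moved cubes. We require that $W$ either contains $\partial\mathcal C$ or is disjoint from it.

Repeat the construction of B.1 with the decoder $f^*\circ T^{-1}\circ\Lambda$, with $u=T(s)$, and with
$$\theta=\min\Big(1,\ \frac{\operatorname{dist}(u,\partial\mathcal C)}\varepsilon,\ \frac{\operatorname{dist}(u,W)}{C_5\tau}\Big).$$
The ratios are those in (1). We check that $|\Lambda z-u|<\operatorname{dist}(u,W)$ outside probability $C\varepsilon^3$, if $C_5$ is large.

- If $\operatorname{dist}(u,\partial\mathcal C)\ge\theta\tau$, this follows from the second bound in Lemma 5(i).
- Otherwise $W$ is disjoint from $\partial\mathcal C$, and $u$ is at a fixed distance from $W$. The first bound in Lemma 5(i) applies.

So (9) holds. The additional cost is at most $d\,\mathbb E\log_+(C_5\tau/\operatorname{dist}(u,W))$. Therefore
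$$\Delta\le C\tau\operatorname{area}(W)+o(\tau),$$
with $C$ independent of $T$.

For (i), exchange two interior cubes so small that $C\operatorname{area}(W)<t$. Then $\Lambda\mu(x)=T(s)$, and $T$ differs from every member of $\mathcal S$ on a set of positive measure. For (ii), approximate the given map by Lemma 6, let $W$ consist of all faces, and refine the approximation slowly enough as $\gamma\to\infty$. ∎

### B.5 Proof of Theorem 4(i) and Corollary 1

Let $\kappa$ bound the curvature of $g_1$ on $N$. We show that for every $\ell=\ell(\gamma)\to0$ with $\ell\ge\sqrt\varepsilon$, there are VAEs with $\Lambda\mu(x)\to T(s)$ and
$$\Delta\le C\big(\kappa^2\ell^4+\tau\log\gamma/\ell\big).\tag{12}$$
By Lemma 6 and a diagonal argument, it suffices to treat a permutation $T$ of dyadic cubes $S$. We will encode all but a vanishing fraction of $f^*(S)$ into $T(S)$, with $C$ independent of the permutation.

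**Flattening.** Cut each $S$ into equal cubic cells of side between $\ell$ and $2\ell$. On the image of each cell, take $g_1$-normal coordinates at its center. In these coordinates the metric is $I+O(\kappa\ell^2)$. Rescale all charts belonging to $S$ by one factor $1+O(\kappa\ell^2+\varepsilon)$, so that their images have total volume $(1-\varepsilon)|S|$.

**Packing.** In each chart image, retain the maximal dyadic cubes that it contains and that have side at least $\varepsilon$. The images are uniformly bi-Lipschitz copies of the cells. So each contains at most $C(\ell/r)^{d-1}$ maximal cubes of side $r$. The retained cubes therefore have total surface area at most $C\log\gamma/\ell$. The discarded data have probability at most $C\varepsilon/\ell$.

Finitely many dyadic cubes of total volume at most $|S|$ can be packed into the dyadic cube $T(S)$, by placing them in order of decreasing size. Pack the retained cubes in this way. They fill volume $1-O(\varepsilon/\ell)$ of $\mathcal C$. Since $d\ge2$, there is also room for one spare dyadic cube $u_0+\varepsilon_0\mathcal C$ with $\varepsilon_0\in[\varepsilon,2\varepsilon)$.

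**Decoder.** As a function of $u=\Lambda z$, the decoder is the inverse chart on each retained cube. It is $f^*((u-u_0)/\varepsilon_0)$ on the spare cube, and a fixed point of $X$ elsewhere.

**Retained data.** Encode $x$ at its position $u$, with
$$\varsigma_k=\theta\varepsilon p(x)^{1/d},\qquad\theta=\min\big(1,\operatorname{dist}(u,W)/(C_5\tau)\big),$$
where $W$ is the boundary of the cube containing $u$. By Lemma 5(i), $\Lambda z$ leaves this cube with probability at most $C\varepsilon^3$. Let $A$ be $p(x)^{1/d}$ times the Jacobian of the inverse chart. Then (15) gives
$$\mathbb E_qL\le d\log(1/\theta)+\tfrac12(\|A\|_F^2-d)+C(b^2+\varepsilon).$$
The first term integrates to $O(\tau\log\gamma/\ell)$ and the last to $O(\varepsilon)$.

The singular values of $A$ are $1+O(\kappa\ell^2+\varepsilon)$. Writing $j_A$ for their product,
$$\tfrac12(\|A\|_F^2-d)=1-1/j_A+O(\kappa^2\ell^4+\varepsilon^2).$$
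The integral of $1-1/j_A$ against $p$ is the probability of the retained data minus the volume of the retained cubes. This is $O(\varepsilon/\ell)$.

**Discarded data.** Encode $f^*(s)$ at $u_0+\varepsilon_0s$, with $\varsigma_k=\varepsilon^3\operatorname{dist}(s,\partial\mathcal C)$. Lemma 5(i) gives $\mathrm{Rec}\le C\varepsilon^2$. By (14),
$$\mathbb E_qL\le C\log\gamma+d\log(1/\operatorname{dist}(s,\partial\mathcal C)).$$
Over a set of probability $C\varepsilon/\ell$, this integrates to $O(\varepsilon\log\gamma/\ell)$. This proves (12). The choice $\ell=(\tau\log\gamma)^{1/5}$ proves Theorem 4(i).

**Corollary 1.** The first claim is Theorem 2(a). For the second, a conformal $f^*$ with $\rho\equiv1$ pulls $g_1$ back to the Euclidean metric. Hence $\kappa_n=O(\nu_n)$. Letting $\ell\to0$ slowly in (12) gives $\Delta_n=o(\nu_n^2)$. ∎

### B.6 Proof of Theorem 4(ii)

Suppose that the claim fails, and set $\ell=\varepsilon^{1/5}$. Then there is a sequence of VAEs with
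$$\delta=o(\ell^4),\qquad\text{so that}\qquad\delta\ell/\varepsilon\to0,\quad\ell\sqrt\delta=o(\ell^3),\quad\varepsilon=o(\ell^3).$$
Let $d_1$ and $d_a$ be the distances of $g_1$ and $G_a$. We will find finitely many points at scale $\ell$ whose distances the encoder preserves up to $o(\ell^3)$. This accuracy determines the curvature.

**Step 1: a random configuration.** Choose finitely many pairs of vectors $(\alpha_\nu,\beta_\nu)$ such that the numbers $R(\alpha_\nu,\beta_\nu,\beta_\nu,\alpha_\nu)$ determine any algebraic curvature tensor $R$. List the vectors $0,e_1,\dots,e_d,\pm\alpha_\nu,\pm\beta_\nu$. Draw $u_1,\dots,u_M$ independently and uniformly from the balls of radius $\eta_0$ around them. Here $\eta_0$ is a small constant depending only on this list.

Choose a small ball $U$ in the interior of $X$, with a smooth orthonormal frame, on which the curvature of $g_1$ stays a positive distance from $\mathcal R$. Draw $\bar x$ uniformly from $U$. Put $x_i=\exp_{\bar x}(\ell u_i)$, and draw $z_i\sim q(\cdot|x_i)$ independently.

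For fixed $u_i,u_j$, the point at a given fraction of the geodesic from $x_i$ to $x_j$ depends on $\bar x$ through a map that is $C^1$-close to the identity. So each such point has bounded density. For $i\ne j$, the pair $(x_i,x_j)$ has density at most $C\ell^{-d}$. Hence $(z_i,z_j)$ has density at most $C\ell^{-d}\bar q(z_i)\bar q(z_j)$.

By (4), (5) and Lemma 4(i), we can fix a closed cube $K\subset Z$ and then a constant $B\ge1$ such that the event
$$\mathcal E=\{q(K|x_i)\ge\tfrac12,\ \ z_i\in K,\ \ |z_i-\mu(x_i)|\le B\varepsilon,\ \ \bar q(z_i)\le C\ \text{ for all }i\}$$
has probability at least $\frac12$ for large $\gamma$.

Fix closed cubes $K\subset K'\subset K''\subset Z$, each in the interior of the next. Enlarge $B$ so that it exceeds $B_1(K'')$ and the constant of Lemma 2 for $c=c_{K'}$. Call $x$ *regular* if Lemma 4(ii) applies to it with the set $K''$, the radius $10B$, and $\eta$ equal to a quarter of the volume of the unit ball.

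Suppose that $x,x'$ are regular and $|\mu(x)-\mu(x')|\le5B\varepsilon$. Then $f$ is close to both $\Theta_x$ and $\Theta_{x'}$ on half of $B(\mu(x),\varepsilon)$. By (F1),
$$|\Theta_x-\Theta_{x'}|\le C\varepsilon\,(H(x)+H(x'))\quad\text{on }B(\mu(x),10B\varepsilon).\tag{13}$$
In Steps 2 and 3 we work on $\mathcal E$, and we discard events of probability $o(1)$.

**Step 2: the encoder does not lengthen.** Divide the geodesic from $x_i$ to $x_j$ into $n=\lceil C\ell/\varepsilon\rceil$ equal steps, each of Euclidean length at most $\varepsilon$. Call the division points $y_0,\dots,y_n$.

By (4), the probability that some $H(y_k)$ exceeds $c_2$ is at most $Cn\delta\to0$. Also $\mathbb E[\varepsilon\sum_kH(y_k)]\le C\ell\sqrt\delta$. So we may assume that all $H(y_k)\le c_2$ and that $\varepsilon\sum_kH(y_k)=o(\ell^3)$.

The point $y_0$ is regular. If $y_0,\dots,y_k$ are regular, Lemma 4(i) shows that $y_{k+1}$ is tame and $|\mu(y_{k+1})-\mu(y_k)|\le B\varepsilon$. Its code is then within $O(\ell)$ of $K$, so $y_{k+1}$ is regular too.

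Evaluating (13) at $\mu(y_{k+1})$ gives
$$y_{k+1}-y_k=J_{y_k}\big(\mu(y_{k+1})-\mu(y_k)\big)+O\big(\varepsilon H(y_k)+\varepsilon H(y_{k+1})\big).$$
By Lemma 4(ii), $J_{y_k}$ is an isometry from $G_a$ to $g_1$ up to $O(H(y_k))$. Summing the steps,
$$d_a(z_i,z_j)\le d_1(x_i,x_j)+o(\ell^3),\qquad|z_i-z_j|\le C\ell.$$

**Step 3: the encoder does not shorten.** Divide the $G_a$-geodesic from $z_i$ to $z_j$ into $n=\lceil C'\ell/\varepsilon\rceil$ equal steps, each of Euclidean length at most $\varepsilon$. Call the division points $\zeta_0,\dots,\zeta_n\in K'$.

Write $z_j=\exp_{z_i}(\ell v)$. On our event, $v$ is bounded and $(z_i,v)$ has bounded density, by Step 1. For fixed $v$, the map $z_i\mapsto\zeta_k$ is $C^1$-close to the identity, uniformly over $\mathcal A$. So each $\zeta_k$ has bounded density on our event.

Apply Lemma 3 on $K'$ with $\alpha=\min(1,H^2/c_2^2)$. As in Step 2, we may assume that all $\hat\alpha(\zeta_k)<1$ and that $\varepsilon\sum_k\hat\alpha(\zeta_k)^{1/2}=o(\ell^3)$. Choose points $x_k'$ that nearly attain these infima. By Lemma 2, they are regular and satisfy $|\mu(x_k')-\zeta_k|\le B\varepsilon$. Moreover, $\varepsilon\sum_kH(x_k')=o(\ell^3)$.

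The points $y_k'=\Theta_{x_k'}(\zeta_k)$ lie within $O(\varepsilon^2)$ of $N$. By (13), $y_0'=x_i+O(\varepsilon)$, $y_n'=x_j+O(\varepsilon)$, and
$$y_{k+1}'-y_k'=J_{x_k'}(\zeta_{k+1}-\zeta_k)+O\big(\varepsilon H(x_k')+\varepsilon H(x_{k+1}')\big).$$
Projecting these points onto $N$ and summing gives $d_1(x_i,x_j)\le d_a(z_i,z_j)+o(\ell^3)$.

**Step 4: comparing curvatures.** For large $\gamma$, there is thus a configuration in which all pairwise distances agree up to $o(\ell^3)$. Write $z_i=\exp_{z_1}(\ell v_i)$ in an orthonormal frame. Let $R^1$ and $R^a$ be the curvature tensors at $\bar x$ and $z_1$. By (F5),
$$|v_i-v_j|^2-\tfrac{\ell^2}3R^a(v_i,v_j,v_j,v_i)=|u_i-u_j|^2-\tfrac{\ell^2}3R^1(u_i,u_j,u_j,u_i)+o(\ell^2).$$
The $u_i$ include a uniformly nondegenerate simplex. After a change of orthonormal frame, $v_i=u_i-u_1+O(\ell^2)$.

Take bounded weights with $\sum c_i=0$ and $\sum c_iu_i=0$. Multiply the identity by $c_ic_j$ and sum over $i,j$. The terms $|u_i-u_j|^2$ sum to zero. The terms $|v_i-v_j|^2$ sum to $-2|\sum c_iv_i|^2=O(\ell^4)$. The weights annihilate affine functions, so the translation by $u_1$ does not affect the curvature sum. Hence
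$$\sum_{i,j}c_ic_j\,(R^1-R^a)(u_i,u_j,u_j,u_i)=o(1).$$
Put weight $1$ on the points near $\pm\alpha_\nu$ and weight $-1$ on those near $\pm\beta_\nu$. Add weights of size $O(\eta_0)$ on the simplex to satisfy the two constraints. This gives
$$8\,\big|(R^1-R^a)(\alpha_\nu,\beta_\nu,\beta_\nu,\alpha_\nu)\big|\le C\eta_0\,|R^1-R^a|+o(1)$$
for every $\nu$, with $C$ depending only on the list of vectors. For small $\eta_0$, it follows that $R^1-R^a\to0$. Since $R^a\in\mathcal R$, this contradicts the choice of $U$. ∎

## C Auxiliary results

### C.1 The cost of encoding one point

**Lemma 5.** *Let $u\in(0,1)^d$ and $0<\varsigma_k\le C\min(\varepsilon,\operatorname{dist}(u,\partial\mathcal C))$. Put $b=\max_k\varsigma_k/\operatorname{dist}(u,\partial\mathcal C)$. Encode $x$ with $\mu=\Lambda^{-1}u\in Z$ and $\sigma_k=\varsigma_k/\Lambda'(\mu_k)$, and let $\zeta=\Lambda z-u$. Then*
$$\mathbb E_qL=\log\frac{p(x)}{\rho(u)}-\sum_k\log\frac{\varsigma_k}\varepsilon-\frac d2+\frac{\mathrm{Rec}(x)}{2\varepsilon^2}+O(b^2+\varepsilon).\tag{14}$$

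(i) *Outside probability $C\varepsilon^3$, $|\zeta|\le\sqrt\varepsilon$. If $\varsigma_k\le C\theta\varepsilon$ and $\operatorname{dist}(u,\partial\mathcal C)\ge\theta\tau$, this improves to $|\zeta|\le C'\theta\tau$.*

(ii) *Suppose that $f$ is bounded and that $|f(z)-x-J\zeta|\le C|\zeta|^2$ outside probability $C\varepsilon^3$, for a bounded matrix $J$ with columns $J_k$. Then*
$$\mathbb E_qL\le\log\frac{p(x)}{\rho(u)}-\sum_k\log\frac{\varsigma_k}\varepsilon+\frac12\Big(\sum_k\frac{|J_k|^2\varsigma_k^2}{\varepsilon^2}-d\Big)+C(b^2+\varepsilon).\tag{15}$$

*Proof.* Write $z_k=\mu_k+\sigma_k\xi_k$. We claim that
$$\mathrm{KL}[q\,\|\,p_0]=-\log\rho(u)-\sum_k\log(\sqrt{2\pi e}\,\varsigma_k)+O(b^2+\varepsilon),$$
$$|\zeta_k|\le\varsigma_k|\xi_k|e^{Cb|\xi_k|},\qquad|\mathbb E\zeta_k|\le Cb\varsigma_k,\qquad\mathbb E\zeta_k^2\le\varsigma_k^2(1+Cb^2).$$

Under (M), $|\zeta_k|\le\varsigma_k|\xi_k|$. Also
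$$\mathbb E|z_k-(\Lambda z)_k|\le\frac{\mathbb E|\varsigma_k\xi_k|^3}{\operatorname{dist}(u,\partial\mathcal C)^2}\le C\varsigma_kb^2.$$
The normalizing constant of $p_0$ is $1+O(\varepsilon)$, and $\log\rho$ is Lipschitz. The claims follow.

Under (G), Mills' inequality gives $(1+|\mu_k|)\sigma_k\le Cb$. The KL term equals $\sum_k[\sigma_k^2/2-\log(\sqrt{2\pi e}\,\varsigma_k)]$ exactly. Moreover,
$$\zeta_k=\varsigma_k\int_0^{\xi_k}\exp(-\mu_k\sigma_kt-\sigma_k^2t^2/2)\,dt.$$
This gives the pointwise bound. It also gives the bound on the mean, since the integral is odd in $\xi_k$ when $\mu_k\sigma_k=0$. Dropping $\sigma_k^2t^2/2$ bounds $\mathbb E\zeta_k^2/\varsigma_k^2$ by a smooth even function of $\mu_k\sigma_k$ that equals one at zero. This gives the last claim.

Equation (14) follows from the formula for the KL term. Part (i) follows from the pointwise bound on the event $\max_k|\xi_k|\le3\sqrt{\log\gamma}$. For (ii), independence of the $\zeta_k$ gives
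$$\mathrm{Rec}(x)\le\mathbb E|J\zeta|^2+C\varepsilon^3\le\sum_k|J_k|^2\varsigma_k^2+C\varepsilon^2(b^2+\varepsilon).\qquad∎$$

### C.2 Approximation by permutations of cubes

**Lemma 6** (cf. [20]). *Every measure-preserving $T:\mathcal C\to\mathcal C$ is a limit in measure of maps that permute the dyadic cubes of one generation by translations.*

*Proof.* Partition $\mathcal C$ into equal dyadic cubes $E_j$ of small diameter. The sets $T^{-1}E_j$ partition $\mathcal C$ and have volumes $|E_j|$. Approximate them by a partition into unions of finer dyadic cubes. Reassign a small fraction of these cubes so that the volumes are exact. Then translate the cubes of the $j$th union onto the subcubes of $E_j$. ∎

### C.3 Classical facts

**(F1)** (Remez inequality.) Fix a degree, a ball and $c>0$. The coefficients of a polynomial of at most that degree are bounded by a constant times its supremum norm on any subset of the ball of measure at least $c$.

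**(F2)** ([21].) A distance-preserving homeomorphism between Riemannian metrics of class $C^\alpha$, with $\alpha>0$ not an integer, is of class $C^{\alpha+1}$.

**(F3)** (Liouville.) For $d\ge3$, a smooth conformal map from a domain of $\mathbb R^d$ into $\mathbb R^d$ is the restriction of a Möbius transformation.

**(F4)** ([22, §1.6].) A surjective $1$-Lipschitz self-map of a compact metric space is an isometry.

**(F5)** For a smooth Riemannian metric and bounded tangent vectors $u,v$ at a point,
$$\operatorname{dist}(\exp\ell u,\exp\ell v)^2=\ell^2|u-v|^2-\tfrac{\ell^4}3R(u,v,v,u)+O(\ell^5).$$
The remainder is uniform over compact sets of base points and over families of uniformly positive metrics that are locally bounded in $C^\infty$.
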